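# EXACT MINIMAX ERRORS FOR PROCESSES WITH ORDERED DIVIDED DIFFERENCES IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

For the double step secant method
\[
y_{n+1}=y_n-[y_n,x_n;f]^{-1}f(y_n),\qquad x_{n+1}=y_{n+1}-[y_n,x_n;f]^{-1}f(y_{n+1}),\tag{1}
\]
Potra and Pták [12] obtained the weakest possible condition on the initial data, together with error estimates attained at every step. The equation on which they are attained is a real quadratic. This example shows that the analysis of (1) cannot be improved. It does not show that the method cannot be improved, since another algorithm would solve that equation at once. One would like to know the smallest error which *any* algorithm can guarantee after a given number of evaluations.

We determine this error exactly when the worst case is taken over all Banach spaces and the nodes of each new divided difference are supplied in one order.

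Assume the hypotheses of [12]. Let each evaluation bring in one new node and give either the value of \(f\) there, or also the divided differences joining it, on one side, to the earlier nodes. For every sequence of such evaluations, the secant step with the most recent divided difference is minimax at every step (Theorems 3.1 and 4.2). In particular, the a priori estimates of [12] cannot be improved by any algorithm using the same kinds of evaluations as (1). The competing algorithms may place their nodes anywhere, keep all their data and compute without restriction. The lower bound holds even for the usual componentwise divided difference in \(\mathbb R^N\), with a suitable norm and \(N\) exponential in the number of evaluations.

The same principle holds for divided differences of any order, under a power series majorant, when the nodes are listed from the newest to the oldest. The minimax error is then the error of an interpolation process applied to the majorant (Theorems 3.2 and 4.3). Thus the Banach space forms of Muller's method and of the Hermite interpolatory iterations with memory are exactly optimal for their information. In large dimension, randomization improves none of these bounds (Theorem 5.1). For first order differences we also find the range of costs in which (1) is, up to a bounded extra cost, the cheapest deterministic algorithm (Proposition 6.1).

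The optimality of iterations with memory has mostly been understood as maximality of the order of convergence; see Traub [15], Brent, Winograd and Wolfe [1], and Woźniakowski [18]. For methods without memory see [2], [3]. Minimax rates for scalar concave equations, up to constants in the exponent, are found in [17]. Maistrovskii [8] proved a local minimax property of Newton's method, and Jang and Ryu [6] proved exact optimality of Picard's iteration for smooth contractions. These results do not give the minimax error for divided differences. For periodic sequences of evaluations our first order upper bound is known [10], [12], [13]; the lower bounds are the main contribution.

Several tools are borrowed. Building an equation while the algorithm runs is the resisting oracle method of [9]. Expansions of Newton iterates over trees occur in [5]. Formula (11) belongs to the noncommutative difference calculus [7]. Gaussian perturbations are used to mask exact answers in [4].

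The restrictions in our statements matter. For smoother maps, the method of [11] combines first order differences taken in both orders and converges faster than the secant method. We can admit symmetric divided differences, and hence both orders, under Schmidt's consistency condition (Proposition 4.4). We do not determine the minimax error for divided differences that are both symmetric and Lipschitz, for Hilbert norms, or in a fixed dimension.

**Some notations.** All spaces are real. Norms of vectors and of multilinear maps are written \(|\cdot|\), and \(U(x,r)\) is a closed ball. The space \(\ell_1^N\) is \(\mathbb R^N\) with the sum norm; its *unit vectors* are the vectors of the standard basis. For a real function \(\varphi\), the symbol \(\varphi[s_0,\dots,s_j]\) is the ordinary divided difference, with repeated nodes allowed.

## 1. Schedules and the scalar process.

Let
\[
g(t)=\sum_{d\ge0}c_dt^d,\qquad c_0>0,\quad c_d\ge0,
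\]
have a positive fixed point inside its interval of convergence, and let \(t^*\) be the least one.

**Definition.** A *word* is a finite, possibly empty, sequence \(i=(i_1,\dots,i_d)\) of positive integers, called its letters. A *pattern for round \(k\)* is a sequence \(\alpha=(\alpha_0,\dots,\alpha_m)\) of nonnegative integers with largest term \(k\). It *covers* \(i\) unless there are positions \(q_0<\dots<q_m\) with \(i_{q_l}>\alpha_l\) for all \(l\). A *schedule* is a sequence \(\alpha^1,\alpha^2,\dots\), where \(\alpha^k\) is a pattern for round \(k\).

A pattern will record the rounds in which the nodes of a divided difference were chosen. The words it covers will correspond to the monomials which that divided difference can detect.

Put \(\alpha^0=(0)\), and let \(C_k\) be the set of words covered by at least one of \(\alpha^0,\dots,\alpha^k\). Thus \(C_0\) contains only the empty word. We shall use two properties.

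(2) *Every word with letters \(\le k\) lies in \(C_k\). If \(i\in C_k\), and \(i'\) is a word of the same length with \(i'_l\le i_l\) whenever \(i_l\le k\), then \(i'\in C_k\).*

(3) *The pattern \((\alpha_0,\dots,\alpha_m)\) covers every word \(B_0*B_1*\dots*B_j\) with \(j\le m\), where each star is one arbitrary letter and the letters of \(B_l\) are \(\le\alpha_l\).*

The first is immediate. For the second, induction shows that \(q_l\) would have to lie to the right of \(B_l\), which is impossible for \(l=j\).

We attach to a schedule numbers \(0=t_0\le t_1\le\dots\le t^*\). Suppose \(t_0,\dots,t_k\) are defined. Give a number \(\xi>0\) the letter \(j\le k\) if \(t_{j-1}<\xi\le t_j\), and the letter \(k+1\) if \(\xi>t_k\). Each point of \((0,t]^d\) then has a word. Set
\[
v_k(t)=c_0+\sum_{d\ge1}c_d\operatorname{vol}\{\xi\in(0,t]^d:\ \text{the word of }\xi\text{ lies in }C_k\}.\tag{4}
\]
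This function is continuous and nondecreasing, \(v_k\le g\), and \(v_k(t_k)=g(t_k)\ge t_k\). Its iterates starting at \(t_k\) therefore increase to a fixed point in \([t_k,t^*]\), which we call \(t_{k+1}\). This number depends only on \(\alpha^1,\dots,\alpha^k\). Since \(t_{k+1}\ge g(t_k)\), we have \(t_k\to t^*\). With \(\mu_j=t_j-t_{j-1}\), the fixed point equation reads
\[
t_{k+1}=\sum c_d\,\mu_{i_1}\cdots\mu_{i_d},\tag{5}
\]
the sum being over the words of \(C_k\) with letters \(\le k+1\).

An *ordered schedule* is given by integers \(\nu_k\ge1\) and \(m_k\ge0\). Let \(\beta^0=(0,0,\dots)\). Obtain \(\beta^k\) by writing \(k\), repeated \(\nu_k\) times, in front of \(\beta^{k-1}\), and let \(\alpha^k\) consist of the first \(m_k+1\) terms of \(\beta^k\). Each \(\beta^k\) is nonincreasing, and \(\beta^k\ge\beta^{k-1}\) termwise.

**1.1. Lemma.** *For an ordered schedule, let \(N_k\varphi\) be the Hermite interpolation polynomial of \(\varphi\) at the nodes \(t_{\alpha^k_0},\dots,t_{\alpha^k_{m_k}}\). Define*
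\[
p_0=c_0,\qquad p_k=p_{k-1}+N_k(g-p_{k-1}).\tag{6}
\]
*Then \(v_k=p_k\) on \([t_k,t^*]\).*

**Proof.** With the nodes fixed, (4) and (6) may be computed term by term in the series \(g\). It is enough to prove equality for \(g(t)=t^d\) and all \(t\ge t_k\). The case \(k=0\) is clear. Let \(k\ge1\) and \(\beta=\beta^k\).

Scan a point of \((0,t]^d\) from left to right. Mark the first coordinate exceeding \(t_{\beta_0}\), then the first later one exceeding \(t_{\beta_1}\), and so on. Its word is covered by \(\alpha^k\) exactly when there are at most \(m_k\) marks. Once the positions of the marks are fixed, the \(l\)th marked coordinate ranges freely over \((t_{\beta_{l-1}},t]\), and the unmarked ones range over intervals independent of \(t\).

Now scan the same point with an earlier sequence \(\beta^{k'}\). This scan marks all the previously marked positions, whatever their values. Indeed, on reaching the \(l\)th of them it has made at least \(l-1\) marks, so its threshold is at most \(t_{\beta_{l-1}}\). Membership in \(C_{k-1}\) thus does not depend on the marked values. Sorting the points whose words lie outside \(C_{k-1}\) by their number \(j\) of marks gives
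\[
t^d-v_{k-1}(t)=\sum_j\gamma_j\prod_{l<j}(t-t_{\beta_l}),\qquad t\ge t_k,
\]
with constants \(\gamma_j\), and \(v_k-v_{k-1}\) is the part of this sum with \(j\le m_k\). By induction the left side is the polynomial \(t^d-p_{k-1}(t)\). The sum is therefore its Newton expansion, and the part in question is \(N_k(t^d-p_{k-1})\). ∎

If \(m_k\) is nondecreasing, (6) reduces to \(p_k=N_kg\), the classical interpolatory iteration.

## 2. Divided differences.

Fix positive numbers \(d_0,H,q_0,r_0\) satisfying the condition of [12],
\[
(\sqrt{r_0}+\sqrt{q_0+r_0})^2\le d_0/H .
\]
Put \(L=H/d_0\) and \(g(t)=r_0+Lq_0t+Lt^2\). The condition says that \(g\) has a positive fixed point, so that
\[
g(t)-t=L\big((t^*+a-t)^2-a^2\big)\tag{7}
\]
for some \(a\ge0\). Fix also \(R\ge\max(t^*,q_0)\).

**Definition.** A problem of the class \(\mathcal P\) consists of Banach spaces \(E,F\), points \(x_0\ne y_0\) of \(E\), a map \(f:U(x_0,R)\to F\), and bounded linear operators \([u,v;f]\), \(u\ne v\), such that

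1°. \([u,v;f](u-v)=f(u)-f(v)\);

2°. \(|[u,v;f]-[u',v';f]|\le H(|u-u'|+|v-v'|)\);

3°. \([y_0,x_0;f]\) has an inverse of norm \(\le1/d_0\), \(|y_0-x_0|\le q_0\), and \(|[y_0,x_0;f]^{-1}f(x_0)|\le r_0\).

By continuity we set \([u,u;f]=f'(u)\).

An *algorithm for \(\mathcal P\)* knows the spaces, the constants, \(x_0\), \(y_0\), \(f(x_0)\) and \([y_0,x_0;f]\). The points \(y_0,x_0\) count as its first nodes. In round \(k\) it chooses a node \(u_k\) and one of two kinds of evaluation.

- In a *value round* it receives \(f(u_k)\). The pattern is \((k)\).
- In a *difference round* it receives \(f(u_k)\), the divided differences between all earlier nodes, and, at its choice, either all \([u_k,w;f]\) or all \([w,u_k;f]\), where \(w\) runs through the earlier nodes. The pattern is \((k,k-1)\) or \((k-1,k)\), respectively.

Finally it stops and returns a point of \(E\). All its decisions are arbitrary functions of the answers received.

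Let \(j=j(k)\) be the last difference round up to \(k\), with \(j=0\) if there is none, and put \(t_{-1}=-q_0\). The numbers of Section 1 are then given by
\[
t_{k+1}=t_k+\frac{g(t_k)-t_k}{1-g[t_{j-1},t_j]}.\tag{8}
\]
If all difference rounds have the pattern \((k,k-1)\), this follows from Lemma 1.1 and \(g[t_{-1},t_0]=0\). In general \(C_k\) consists of the words covered by \((k)\) or by \(\alpha^j\). Reversing \(\alpha^j\) only reverses these words and leaves (4) unchanged.

For \(\Delta_k=t^*-t_k\), formulas (7) and (8) give
\[
\Delta_{k+1}=\Delta_k\,\frac{\Delta_{j-1}+\Delta_j-\Delta_k}{2a+\Delta_{j-1}+\Delta_j}.\tag{9}
\]
By induction all \(\Delta_k\), and all denominators in (8), are positive.

We turn to higher orders (compare [16]). Here \(g\) is any series as in Section 1, \(R\ge t^*\) lies inside its interval of convergence, and the equation is written \(x=G(x)\), with initial point \(0\).

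**Definition.** A *system of divided differences* of order \(m+1\) for \(G:U(0,R)\to E\) consists of bounded \(j\)-linear maps \([u_0,\dots,u_j;G]\), \(0\le j\le m+1\), with \([u;G]=G(u)\), satisfying the following rule. For \(1\le l\le j\), insertion of \(u_{l-1}-u_l\) as the \(l\)th argument of \([u_0,\dots,u_j;G]\) gives
\[
[u_0,\dots,\widehat{u_l},\dots,u_j;G]-[u_0,\dots,\widehat{u_{l-1}},\dots,u_j;G],\tag{10}
\]
where a hat denotes omission. The class \(\mathcal D_m(g)\) consists of the maps equipped with such a system for which
\[
|[u_0,\dots,u_j;G]|\le g[\,|u_0|,\dots,|u_j|\,],\qquad 0\le j\le m+1 .
\]

Every \(C^{m+1}\) map with \(|G^{(j)}(x)|\le g^{(j)}(|x|)\) for \(j\le m+1\) belongs to this class, with the Hermite–Genocchi integrals as divided differences.

We need a second example. Let \(W\) be \(d\)-linear and \(\Phi(x)=W(x-w_0,\dots,x-w_{d-1})\). Put
\[
[u_0,\dots,u_j;\Phi](h_1,\dots,h_j)=\sum_{q_1<\dots<q_j}W(\dots,h_1,\dots,h_j,\dots).\tag{11}
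\]
Here \(h_l\) occupies position \(q_l\). Any other position \(q\) contains \(u_l-w_{q-1}\), where \(l\) is the number of \(h\)'s to its left. Rule (10) follows because the sum over \(q_l\) telescopes. Moreover,
\[
[w_0,\dots,w_j;\Phi]=W\ \text{ for }j=d,\qquad [w_0,\dots,w_j;\Phi]=0\ \text{ for }j\ne d,\tag{12}
\]
with \(w_d,w_{d+1},\dots\) arbitrary. Indeed, for \(j<d\) the first position without an \(h\) contains zero. Sums of maps are given the sums of their systems.

An *algorithm for \(\mathcal D_m(g)\)* knows \(E\), \(g\) and \(G(0)\). Put \(u_0=0\). In round \(k\) it chooses a node \(u_k\), a multiplicity \(\nu_k\) and an order \(m_k\le m\). With \(\alpha=\alpha^k\) the pattern of the resulting ordered schedule, it receives
\[
[u_{\alpha_0},\dots,u_{\alpha_j};G],\qquad 0\le j\le m_k .
\]
This is the newest row of the table of divided differences, up to order \(m_k\).

## 3. Convergence of the processes.

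**3.1. Theorem.** *A problem of \(\mathcal P\) has exactly one root \(x^*\) in \(U(x_0,t^*)\). For every sequence of value and difference rounds, the process*
\[
z_{-1}=y_0,\quad z_0=x_0,\quad z_{k+1}=z_k-[z_{j-1},z_j;f]^{-1}f(z_k),\quad j=j(k),\tag{13}
\]
*is well defined. It produces \(z_{n+1}\) in \(n\) rounds, and \(|z_{n+1}-x^*|\le t^*-t_{n+1}\).*

**Proof.** Multiplying \(f\) by \([y_0,x_0;f]^{-1}\), we may suppose that this operator is \(I\) and that 2° holds with \(L\). Write \(A_k=[z_{j-1},z_j;f]\). Assume that \(|z_{l+1}-z_l|\le t_{l+1}-t_l\) for \(-1\le l<k\) and that \(|f(z_k)|\le g(t_k)-t_k\). This is true for \(k=0\). By 2°,
\[
|A_k-I|\le L(q_0+t_{j-1}+t_j)=g[t_{j-1},t_j]<1,\tag{14}
\]
\[
|A_k-[z_k,x;f]|\le L(t_k+t-t_{j-1}-t_j)\quad\text{if }|x-z_k|\le t-t_k .\tag{15}
\]
From (14) and (8), \(|z_{k+1}-z_k|\le t_{k+1}-t_k\). Since
\[
f(z_{k+1})=([z_k,z_{k+1};f]-A_k)(z_{k+1}-z_k),
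\]
inequality (15) gives
\[
|f(z_{k+1})|\le(g[t_k,t_{k+1}]-g[t_{j-1},t_j])(t_{k+1}-t_k)=g(t_{k+1})-t_{k+1}.
\]
This completes the induction, so \(z_k\) converges to a root with the stated estimate.

If \(x\) is any root in \(U(x_0,t^*)\), then
\[
x-z_{k+1}=A_k^{-1}(A_k-[z_k,x;f])(x-z_k).
\]
Using (14), (15) with \(t=t^*\), and (9), we get \(|x-z_k|\le\Delta_k\) by induction. Hence \(x=x^*\). ∎

If all rounds are difference rounds, (13) is the secant method. If value and difference rounds alternate, beginning with a value round, it is (1), with \(y_n=z_{2n-1}\) and \(x_n=z_{2n}\). The substitution \(x=t^*+a-t\) in (7) then identifies \(\Delta_{2n-1}\) and \(\Delta_{2n}\) with the bounds \(\sigma_1(\omega^{(n)}(q_0,r_0))\) and \(\sigma_2(\omega^{(n)}(q_0,r_0))\) of [12, Theorem 3.2].

For \(\mathcal D_m(g)\) and an ordered schedule we imitate (6). With \(\alpha=\alpha^k\), set
\[
N_k\Phi(x)=\sum_{j\le m_k}[z_{\alpha_0},\dots,z_{\alpha_j};\Phi](x-z_{\alpha_0},\dots,x-z_{\alpha_{j-1}}),
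\]
and give each summand the system (11). Define
\[
z_0=0,\quad P_0=G(0),\quad P_k=P_{k-1}+N_k(G-P_{k-1}),\tag{16}
\]
where \(z_{k+1}\) is the limit of the iterates of \(P_k\) starting at \(z_k\). Finding this fixed point of the polynomial \(P_k\) requires no evaluation of \(G\).

**3.2. Theorem.** *A map \(G\in\mathcal D_m(g)\) has exactly one fixed point \(x^*\) in \(U(0,t^*)\). For every ordered schedule with \(m_k\le m\), the process (16) is well defined. It produces \(z_{n+1}\) in \(n\) rounds, and \(|z_{n+1}-x^*|\le t^*-t_{n+1}\).*

**Proof.** Suppose \(z_0,\dots,z_k\) are defined and \(|z_{l+1}-z_l|\le t_{l+1}-t_l\) for \(l<k\). Let \(\beta=\beta^k\). Write \(\Phi\prec_k\varphi\) if
\[
|[z_{\beta_0},\dots,z_{\beta_j};\Phi]|\le\varphi[t_{\beta_0},\dots,t_{\beta_j}]\qquad(j\le m)
\]
and if \(|[u_0,\dots,u_{m+1};\Phi]|\le\varphi[s_0,\dots,s_{m+1}]\) whenever \(|u_l|\le s_l\le t^*\).

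Call a finite sequence \((x_l,s_l)\) a *chain* if it begins with \((z_0,t_0),\dots,(z_k,t_k)\), and if \(|x_{l+1}-x_l|\le s_{l+1}-s_l\) and \(s_l\le t^*\) throughout. We claim that \(\Phi\prec_k\varphi\) implies, for every chain,
\[
|[x_{b_0},\dots,x_{b_j};\Phi]|\le\varphi[s_{b_0},\dots,s_{b_j}]\quad\text{if }j\le m+1\text{ and all }b_l\ge\beta_l.\tag{17}
\]
Use descending induction on \(j\) and, for fixed \(j\), induction on \(\sum(b_l-\beta_l)\). The initial cases are the definition of \(\prec_k\). If \(b_l>\beta_l\), lower \(b_l\) by one. By (10), the divided difference changes by the one with indices
\[
b_0,\dots,b_l,\ b_l-1,\ b_{l+1},\dots,b_j,
\]
applied in one argument to \(x_{b_l}-x_{b_l-1}\). These indices dominate \(\beta\), because \(\beta\) is nonincreasing. The norm of the change is therefore at most the corresponding change for \(\varphi\). This proves (17).

We now show by induction that
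\[
P_k\prec_kp_k,\qquad G-P_k\prec_kg-p_k,\qquad |G(z_k)-z_k|\le g(t_k)-t_k.\tag{18}
\]
The case \(k=0\) follows from the definition of the class. Assume (18) for \(k\). Since \(P_k(z_k)=G(z_k)\) and \(p_k(t_k)=g(t_k)\), the first iterates of \(P_k\) and \(p_k\) extend the chain. By (17) with \(j=1\), so do all further iterates. By Lemma 1.1 the scalar iterates increase to \(t_{k+1}\). Hence \(z_{k+1}\) exists, is fixed by \(P_k\), and satisfies \(|z_{k+1}-z_k|\le t_{k+1}-t_k\).

Apply (17) to the chain \((z_l,t_l)\), \(l\le k+1\). As \(\beta^{k+1}\ge\beta^k\), we obtain \(P_k\prec_{k+1}p_k\) and \(G-P_k\prec_{k+1}g-p_k\). The case \(j=0\) of the latter relation is the last inequality of (18) for \(k+1\). By (12), \(N_{k+1}\) preserves the divided differences along \(\beta^{k+1}\) of orders \(\le m_{k+1}\) and annihilates the others, just as it does for scalar functions. This gives the first two relations of (18) for \(k+1\).

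Thus \(z_k\) converges to a fixed point, with the stated estimate. For any fixed point \(x\in U(0,t^*)\), the bounds for \(j=0,1\) in the definition of the class give \(|x-G^l(0)|\le t^*-g^l(0)\) by induction, where powers denote iterates. This proves uniqueness. ∎

## 4. Optimality.

The difficult equations will have the form
\[
G(x)=\sum_dc_dW_d(x,\dots,x),\qquad |W_d|\le1,\tag{19}
\]
with \(d\)-linear maps \(W_d\) that need not be symmetric. With the system (11), taken term by term, such a map belongs to every \(\mathcal D_m(g)\).

It is convenient to give the algorithm more than it asks for. A *strategy of width \(D\)* is first told \(W_0\). In round \(k\) it chooses a pattern \(\alpha^k\) and a subspace \(V_k\supset V_{k-1}\), where \(V_0=\{0\}\) and \(\dim V_k/V_{k-1}\le D\). For every word \(i\in C_k\), it is then told the restriction of \(W_d\) to \(V_{i_1}\times\dots\times V_{i_d}\), where \(V_l\) is read as \(E\) for \(l>k\). By (3) and (11), this answer determines
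\[
[u_0,\dots,u_j;G]\quad\text{for all }u_l\in V_{\alpha^k_l}\cap U(0,R)\text{ and all }j\text{ less than the length of }\alpha^k.\tag{20}
\]

**4.1. Lemma.** *Let \(E=\ell_1^N\), with \(N\ge\sum_{b=0}^n(D+1)^b\). For every deterministic strategy of width \(D\) with \(n\) rounds, there is a map (19) whose fixed point \(x^*\in U(0,t^*)\) satisfies*
\[
\operatorname{dist}(x^*,V_k)\ge t^*-t_k,\qquad k\le n .
\]
*The subspaces and the schedule are those which the strategy chooses for this map.*

**Proof.** Take disjoint blocks of coordinates \(E_1,\dots,E_{n+1}\), with \(\dim E_b=(D+1)^{b-1}\). Let \(\Pi_0\) be the coordinate projection onto their sum. When \(V_k\) has been chosen, we construct a projection \(\Pi_k\) of norm one with the following properties.

(a) It maps each block into itself. Its range lies in that of \(\Pi_{k-1}\) and is spanned by unit vectors, \(\max\{1,(D+1)^{b-1-k}\}\) of which lie in \(E_b\).

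(b) \(\Pi_k\Pi_{k-1}=\Pi_k\).

(c) For \(x\in V_k\), the vector \(\Pi_kx\) has no component in the blocks \(b>k\).

In each block \(b>k\), divide the unit vectors in the range of \(\Pi_{k-1}\) into groups of \(D+1\). By (c) for \(k-1\), the components of \(\Pi_{k-1}V_k\) on a group form a space of dimension at most \(D\). Some nonzero functional \(\psi\) on the span of the group annihilates this space. Scale it so that its norm is one and \(\psi(e)=1\) for some member \(e\) of the group. Then \(x\mapsto\psi(x)e\) is a projection of norm one. Following \(\Pi_{k-1}\) by these projections, and by the identity on the blocks \(b\le k\), gives \(\Pi_k\).

Exactly one unit vector \(e_b\) of \(E_b\) lies in the range of \(\Pi_{b-1}\). It is fixed by every \(\Pi_k\).

For a word \(i\) with letters \(\le n+1\), let \(\kappa(i)\) be the least \(k<n\) with \(i\in C_k\), or \(n\) if there is none. Put
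\[
\lambda(i)=\max\{\kappa(i)+1,i_1,\dots,i_d\}.
\]
Given \(x_1,\dots,x_d\in E\), let \(\bar x_l\) be the component of \(\Pi_{\kappa(i)}x_l\) in \(E_{i_l}\), and let \(s_l\) be the sum of its coordinates. Define
\[
w_i(x_1,\dots,x_d)=
\begin{cases}
s_1\cdots s_d\;e_{\kappa(i)+1}&\text{if }\lambda(i)=\kappa(i)+1,\\[2pt]
\big(\prod_{l\ne q}s_l\big)\,\bar x_q&\text{otherwise},
\end{cases}
\]
where \(q\) is the first position with \(i_q=\lambda(i)\). Let \(W_d\) be the sum of the \(w_i\) over the words of length \(d\). The norm of \(w_i(x_1,\dots,x_d)\) is at most the product of the norms of the components of the \(x_l\) in \(E_{i_l}\). Summing over \(i\) gives \(|W_d|\le1\).

We must check that this definition is not circular. The map \(w_i\) is determined as soon as the strategy has made its choices in round \(\kappa(i)\); in particular \(W_0=e_1\). Let \(i'\in C_k\), and suppose that a map \(w_i\) with \(\kappa(i)>k\) does not vanish on the product of subspaces which round \(k\) associates with \(i'\). By (a)–(c), we have \(i_l\le i'_l\) whenever \(i'_l\le k\). Then \(i\in C_k\) by (2), a contradiction. The answer in round \(k\) thus involves only maps already defined, and the later ones do not change it.

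Now put \(\mu_b=t_b-t_{b-1}\) for \(b\le n\), \(\mu_{n+1}=t^*-t_n\), and \(x^*=\sum_b\mu_be_b\). Then \(|x^*|=t^*\) and
\[
w_i(x^*,\dots,x^*)=\mu_{i_1}\cdots\mu_{i_d}\,e_{\lambda(i)} .
\]
For \(k<n\), the inequality \(\lambda(i)\le k+1\) means that \(i\in C_k\) and that its letters are \(\le k+1\). By (5), the coefficients of \(e_1,\dots,e_{k+1}\) in \(G(x^*)\) therefore add up to \(t_{k+1}\). All the coefficients add up to \(g(t^*)=t^*\). Hence \(G(x^*)=x^*\). Finally, for \(x\in V_k\), property (c) gives
\[
|x^*-x|\ge|x^*-\Pi_kx|\ge\sum_{b>k}\mu_b=t^*-t_k.\qquad∎
\]

**4.2. Theorem.** *Consider either of the following settings:*

(a) *\(E=F=\ell_1^N\), with \(N\ge2^{n+2}\);*

(b) *\(E=F=\mathbb R^N\), with \(N=3^{n+2}\) and the norm specified in the proof, and only componentwise divided differences admitted.*

*For every deterministic algorithm using at most \(n\) rounds, there is a problem of \(\mathcal P\) on which its error is at least \(t^*-t_{k+1}\). Here \(k\) is the number of rounds it uses on that problem, and \(t_{k+1}\) is computed from their kinds by (8).*

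*Consequently, for every prescribed sequence of \(n\) value and difference rounds, the minimax error in these settings is exactly \(t^*-t_{n+1}\), and (13) attains it.*

**Proof.** (a) Write \(E=\mathbb R\oplus\ell_1^{N-1}\), with \(x_0=0\) and \(y_0=(-q_0,0)\). For maps \(W_0,W_1,W_2\) of norm \(\le1\) on \(\ell_1^{N-1}\), put
\[
f(\xi,x)=d_0\big(\xi,\ x-r_0W_0-L(\xi+q_0)W_1x-LW_2(x,x)\big),
\]
\[
[(\xi,u),(\xi',v);f](\eta,h)=d_0\big(\eta,\ h-L\{(\xi+q_0)W_1h+W_2(u,h)+\eta W_1v+W_2(h,v)\}\big).\tag{21}
\]
Condition 1° follows by expansion, and 2° from \(d_0L=H\). Since \([y_0,x_0;f]=d_0I\), condition 3° holds too. The root is \((0,x^*)\), where \(x^*\) is the fixed point of (19) for \(g(t)=r_0+Lq_0t+Lt^2\).

Let \(V_k\) be spanned by the second components of the nodes up to round \(k\). A value round needs only \(W_1\) on \(V_k\) and \(W_2\) on \(V_k\times V_k\). A difference round with the new node first needs, in addition, all of \(W_1\), and \(W_2(u,\cdot)\), \(W_2(\cdot,v)\) for \(u\in V_k\), \(v\in V_{k-1}\). The pattern \((k,k-1)\) supplies these. The other orientation is symmetric.

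The algorithm thus defines a strategy of width one. When it stops after \(k\) rounds, use its output as the node of round \(k+1\), and continue arbitrarily up to round \(n+1\). Lemma 4.1 applies because \(N-1\ge2^{n+2}-1\), and gives the lower bound.

(b) The \(l\)th column of the componentwise divided difference is
\[
\frac{f(u_1,\dots,u_l,v_{l+1},\dots,v_N)-f(u_1,\dots,u_{l-1},v_l,\dots,v_N)}{u_l-v_l},
\]
read as a partial derivative if \(u_l=v_l\). Write the points as \((\xi,x',x'')\), with \(x',x''\in\ell_1^{(N-1)/2}\), and use the norm \(\max\{|\xi|+|x'|,|x''|\}\). Take \(x_0=0\), \(y_0=(-q_0,0,0)\), and
\[
f=d_0(\xi,\ x'-\Gamma,\ x''-\Gamma),\qquad \Gamma=r_0W_0+L(\xi+q_0)W_1x''+LW_2(x',x'').
\]
The map \(\Gamma\) is affine in \((\xi,x')\) and in \(x''\) separately. Its componentwise divided difference at \((\xi,u',u'')\), \((\xi',v',v'')\) therefore sends \((\eta,h',h'')\) to
\[
L\{(\xi+q_0)W_1h''+W_2(u',h'')+\eta W_1v''+W_2(h',v'')\}.
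\]
Conditions 1°–3° follow as before, and the root is \((0,x^*,x^*)\). Each node now contributes two vectors to \(V_k\). Lemma 4.1 with \(D=2\) and \(n+1\) rounds requires dimension \((3^{n+2}-1)/2\), which is available.

The last assertion follows from Theorem 3.1. ∎

Steffensen's and Kurchatov's methods use one value round and one difference round per step. So neither they nor any modification with the same rounds can guarantee more on \(\mathcal P\) than (1).

**4.3. Theorem.** *Let \(E=\ell_1^N\), with \(N\ge2^{n+2}-1\). For every deterministic algorithm for \(\mathcal D_m(g)\) using at most \(n\) rounds, there is a problem on which its error is at least \(t^*-t_{k+1}\). Here \(k\) and the ordered schedule are those it uses on that problem.*

*Consequently, for every prescribed ordered schedule with \(m_k\le m\), the minimax error after \(n\) rounds is exactly \(t^*-t_{n+1}\), and (16) attains it.*

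**Proof.** Let \(V_k\) be the span of \(u_1,\dots,u_k\). By (20) the algorithm defines a strategy of width one. Treat its output as one more node, and apply Lemma 4.1 and Theorem 3.2. ∎

The choice \(\nu_k=1\), \(m_k=2\) gives Muller's method. Other constant values of \(\nu_k\) and \(m_k\) give the Hermite interpolatory iterations, started with all nodes at \(0\).

The orientation of the nodes ceases to matter for first order differences if 2° is replaced by the weaker condition used in [14] and [13].

**4.4. Proposition.** *In the definition of \(\mathcal P\), replace 2° by the requirements that \(f\) be Fréchet differentiable, that \([u,v;f]=[v,u;f]\), and that*
\[
|[u,v;f]-f'(z)|\le H(|u-z|+|v-z|)\quad\text{for all }u,v,z\in U(x_0,R).\tag{22}
\]
*Then Theorems 3.1 and 4.2(a) remain true. A difference round now supplies all divided differences between distinct nodes.*

**Proof.** Condition 2° entered the proof of Theorem 3.1 only through (14) and (15). For \(j\ge1\), inequality (14) follows by comparing both \(A_k\) and \(I\) with \(f'(x_0)\); for \(j=0\) it is trivial. In (15) and the identities following it, replace \([z_k,x;f]\) by the mean of \(f'\) on the segment from \(z_k\) to \(x\). Integration of (22) gives the same bound.

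For the lower bound, order the points of \(E\) linearly: first \(y_0\), then \(x_0\), then the other nodes in order of first appearance, then the remaining points. Define the divided difference of a pair by (21), with the earlier point first. It is symmetric. It satisfies (22), because (21) satisfies 2° and equals \(f'\) on the diagonal. All answers in a difference round are supplied by the pattern \((k-1,k)\), so the proof of Theorem 4.2(a) applies. ∎

## 5. Randomized algorithms.

The equation in Lemma 4.1 depends on the choices of the algorithm. Against random choices we need one distribution of equations which is difficult for all schedules at once. In a *randomized algorithm*, each decision is a Borel function of the answers and of an independent random seed, defined for all possible answers.

**5.1. Theorem.** *Fix one of the classes \(\mathcal P\), \(\mathcal D_m(g)\), an integer \(n\ge0\), and \(0<\varepsilon<1\). There is an \(N\) such that every randomized algorithm on \(\ell_1^N\) using at most \(n\) rounds has, on some problem of the class, an error of at least*
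\[
t^*-t_{k+1}-\varepsilon
\]
*with probability at least \(1-\varepsilon\). Here \(k\) and the schedule are those of the run.*

**Proof.** By the reductions of Section 4 and averaging over the seed, it suffices to prove the following for every \(n\ge1\). There is a random family \((W_d)\) such that, for each deterministic Borel strategy of width one with \(n\) rounds, with probability at least \(1-\varepsilon\),
\[
|W_d|\le1\ \text{ for all }d,\qquad \operatorname{dist}(x^*,V_k)\ge t^*-t_k-\varepsilon\ \text{ for all }k\le n.\tag{23}
\]

*The random equation.* A *tree* \(\rho\) is, recursively, a finite and possibly empty sequence \((\rho_1,\dots,\rho_d)\) of trees, its children. The empty tree has height \(0\). Give \(\rho\) the weight \(w(\rho)=c_d\prod_lw(\rho_l)\). The trees of height \(<h\) have total weight equal to the \(h\)th iterate of \(g\) at \(0\). We can therefore choose a finite set \(T\) of trees, closed under taking children, with \(w(T)>t^*-\varepsilon/2\). Let \(h_0\) be the largest height in \(T\).

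For a large integer \(M\), put
\[
A_\rho=M^{5^{\,h_0-\operatorname{height}(\rho)}} .
\]
Then \(A_\rho\ge M\), and \(A_\tau\ge A_\rho^5\) if \(\tau\) is a proper subtree of \(\rho\). Let \(E\) be the \(\ell_1\)-sum of blocks \(E_\rho\), \(\rho\in T\), where \(E_\rho\) has \(A_\rho^3\) coordinates.

For each \(\rho\in T\) and each tuple \(\mathbf e\) of unit vectors from \(E_{\rho_1},\dots,E_{\rho_d}\), choose independently a uniformly distributed unit vector \(\pi_\rho(\mathbf e)\) of \(E_\rho\) and a standard Gaussian vector \(\zeta_\rho(\mathbf e)\in E_\rho\). Set
\[
W_d(\mathbf e)=\theta\big(\pi_\rho(\mathbf e)+A_\rho^{-4}\zeta_\rho(\mathbf e)\big),\qquad\theta=(1+M^{-1/2})^{-1},
\]
and let \(W_d\) vanish on all other tuples of unit vectors. Define recursively \(\gamma_\rho=\pi_\rho(\gamma_{\rho_1},\dots,\gamma_{\rho_d})\).

All limits below are taken as \(M\to\infty\) and are uniform in the strategy. The number of Gaussian coordinates is polynomial in \(M\). With probability tending to one they are all at most \(M^{1/2}\) in modulus. Each noise term then has norm at most \(M^{-1/2}\), so \(|W_d|\le1\). The fixed point equation is triangular, and induction on the height gives
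\[
x^*_\rho=w(\rho)\gamma_\rho+O(M^{-1/2}).\tag{24}
\]

Give the blocks also their Euclidean structure, and let \(V_{k,\rho}\) be the coordinate projection of \(V_k\) into \(E_\rho\). Let \(s(\rho)\) be the least \(k\le n\) for which the orthogonal projection of \(\gamma_\rho\) onto \(V_{k,\rho}\) has Euclidean length \(>1/A_\rho\), or \(n+1\) if there is none. With \(\kappa\) as in Lemma 4.1, put \(\kappa(\rho)=\kappa(s(\rho_1),\dots,s(\rho_d))\). We claim that, with probability tending to one,
\[
s(\rho)>\kappa(\tau)\quad\text{for all }\rho\in T\text{ and all subtrees }\tau\text{ of }\rho,\text{ including }\rho.\tag{25}
\]

It is enough to treat one pair \(\rho,\tau\). If \(\tau\) is empty, then \(\kappa(\tau)=0\) and there is nothing to prove. Otherwise let \(\mathbf e^*=(\gamma_{\tau_1},\dots,\gamma_{\tau_d})\). Consider a *modified experiment* in which the term \(\pi_\tau(\mathbf e^*)=\gamma_\tau\) is omitted from \(W_d(\mathbf e^*)\). The definitions of all the \(\gamma\)'s are unchanged.

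*In the modified experiment, \(s(\rho)\le n\) has probability tending to zero.* The squared lengths of the projections of the unit vectors of \(E_\rho\) onto \(V_{n,\rho}\) add up to at most \(n\). Hence the set \(B\) of those with projection longer than \(1/A_\rho\) has at most \(nA_\rho^2\) members.

The tuple \(\mathbf e^*\) depends only on the tables \(\pi\) of proper subtrees of \(\tau\). So the entry \(\pi_\tau(\mathbf e^*)\) is uniform and independent of the remaining data, and these data determine \(B\). Replace that entry by an independent copy, and denote the resulting vectors by \(\gamma'\).

Follow a path of parents from \(\tau\) to \(\rho\). If \(\gamma_\rho=\gamma'_\rho\), there is a first tree \(\chi\) on the path with \(\gamma_\chi=\gamma'_\chi\). Either \(\chi=\tau\), or \(\pi_\chi\) takes equal values at two different arguments, and these arguments are independent of \(\pi_\chi\). In both cases the probability is at most \(A_\chi^{-3}\le A_\rho^{-3}\). Given the remaining data, \(\gamma_\rho\) and \(\gamma'_\rho\) are independent and equally distributed. The Cauchy–Schwarz inequality therefore yields
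\[
\mathbb P(\gamma_\rho\in B)^2\le nA_\rho^2\,\mathbb P(\gamma_\rho=\gamma'_\rho)\le n(h_0+1)/M .
\]

*Comparison of the experiments.* Fix all tables \(\pi\), and all Gaussian vectors except those belonging to \(\tau\). The array \(Z\) of the vectors \(W_d(\mathbf e)/\theta\) belonging to \(\tau\) is Gaussian in
\[
E_{\tau_1}\otimes\dots\otimes E_{\tau_d}\otimes E_\tau,
\]
with covariance \(A_\tau^{-8}I\). Its means in the two experiments differ by \(y=\gamma_{\tau_1}\otimes\dots\otimes\gamma_{\tau_d}\otimes\gamma_\tau\).

The answer in round \(k\) depends on \(Z\) only through its orthogonal projection onto
\[
S_k=\sum_{i\in C_k}V_{i_1,\tau_1}\otimes\dots\otimes V_{i_d,\tau_d}\otimes E_\tau .
\]
The sum is over words of length \(d\), and letters \(>k\) stand for whole blocks. We have \(S_0=\{0\}\), and the spaces \(S_k\) increase by (2). Both \(S_k\) and the truth of \(k<\kappa(\tau)\) are determined before answer \(k\) is given.

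Suppose \(k<\kappa(\tau)\), and put \(j_l=\min\{k,s(\tau_l)-1\}\). By (2), every \(i\in C_k\) of length \(d\) has a position with \(i_l\le j_l\). Thus \(S_k\) is orthogonal to
\[
V_{j_1,\tau_1}^\perp\otimes\dots\otimes V_{j_d,\tau_d}^\perp\otimes E_\tau .
\]
The projection of \(y\) onto this last space has squared length at least \(\prod_l(1-A_{\tau_l}^{-2})\ge1-dA_\tau^{-10}\). Its projection onto \(S_k\) therefore has squared length at most \(dA_\tau^{-10}\).

Stop both experiments just before answer \(\kappa(\tau)\). Given the past, the new observation in round \(k\) is the projection of \(Z\) onto \(S_k\ominus S_{k-1}\). It is Gaussian with covariance \(A_\tau^{-8}I\) on that space, and its two means differ by the projection of \(y\). By the chain rule, the relative entropy of the stopped observations is at most
\[
\tfrac12A_\tau^8\cdot dA_\tau^{-10}\le d/(2M^2).
\]
By Pinsker's inequality their total variation distance tends to zero. The event \(s(\rho)\le\kappa(\tau)\) is decided by the stopped observations, and it implies \(s(\rho)\le n\). This proves (25).

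*The weight of what has been found.* Assume (24) and (25). Let \(\lambda(\rho)\) be one plus the largest \(\kappa(\tau)\) over the subtrees \(\tau\) of \(\rho\). Then \(\lambda(\rho)\le s(\rho)\). Put \(T_k=\{\rho\in T:\lambda(\rho)\le k\}\). We show that \(w(T_k)\le t_k\) for \(k\le n\).

The set \(T_0\) is empty. Suppose the assertion holds up to some \(k<n\). Let \(T'\) consist of the trees of \(T_{k+1}\) of height \(<h\), and suppose that \(w(T')\le t_{k+1}\), as is true for \(h=0\). Represent the trees of \(T'\) by consecutive half-open intervals of lengths \(w(\tau)\), starting at \(0\), in order of increasing \(\lambda\). The interval of \(\tau\) lies in \((0,t_{\lambda(\tau)}]\), so its points have letters \(\le\lambda(\tau)\le s(\tau)\).

A tree \(\rho\in T_{k+1}\) of height \(\le h\) has its children in \(T'\), and \((s(\rho_1),\dots,s(\rho_d))\in C_k\). By (2), all points in the product of the intervals of its children have words in \(C_k\). Different trees give disjoint products. By (4) these trees have total weight at most \(v_k(t_{k+1})=t_{k+1}\). Induction on \(h\), and then on \(k\), proves the assertion.

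Finally let \(x\in V_k\) and \(\rho\in T\setminus T_k\). Since \(s(\rho)>k\), the coordinate of \(x_\rho\) at \(\gamma_\rho\) has modulus at most \(|x_\rho|/A_\rho\le|x_\rho|/2\). Hence \(|x_\rho-w(\rho)\gamma_\rho|\ge w(\rho)\). Summing and using (24), we obtain
\[
|x-x^*|\ge w(T)-t_k-O(M^{-1/2}).
\]
This gives (23) for large \(M\). ∎

## 6. The choice of the schedule.

Let a value round cost \(1\) and a difference round cost \(c\ge1\). Let \(K(\varepsilon)\) be the least budget with which, in every pair of Banach spaces, some deterministic algorithm guarantees an error \(\le\varepsilon\) on \(\mathcal P\). By Theorems 3.1 and 4.2, \(K(\varepsilon)\) is exactly the least cost of a sequence of \(n\) rounds, \(n\) arbitrary, for which (9) gives \(\Delta_{n+1}\le\varepsilon\). Choosing the kinds of rounds adaptively gains nothing.

**6.1. Proposition.** *If \(a>0\), then as \(\varepsilon\to0\),*
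\[
K(\varepsilon)=\frac{\log\log(1/\varepsilon)}{\Lambda}+O(1),\qquad \Lambda=\max_{p=1,2,\dots}\frac{\operatorname{arsinh}(p/2)}{p-1+c}.
\]
*The worst case cost of (1) is \(K(\varepsilon)+O(1)\) if and only if*
\[
1.2025\ldots=\frac{\operatorname{arsinh}\frac12}{\operatorname{arsinh}1-\operatorname{arsinh}\frac12}\le c\le\frac{2\operatorname{arsinh}1-\operatorname{arsinh}\frac32}{\operatorname{arsinh}\frac32-\operatorname{arsinh}1}=1.8123\ldots
\]

**Proof.** Put \(b=2a+2\Delta_{-1}\). By (9),
\[
\Delta_{j-1}/b\le\Delta_{k+1}/\Delta_k\le\Delta_{j-1}/a .
\]
Thus \(\log(b/\Delta_k)\) is a subsolution, and \(\log(a/\Delta_k)\) a supersolution, of the monotone recurrence \(s_{k+1}=s_k+s_{j-1}\). If the next difference round after \(j\) is \(j+p\), this recurrence transforms \((s_{j-1},s_j-s_{j-1})\) into the corresponding vector at \(j+p\) by the matrix
\[
\begin{pmatrix}p&1\\1&0\end{pmatrix}.
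\]
The matrix is symmetric, so its Euclidean norm equals its Perron eigenvalue, \(\exp\operatorname{arsinh}(p/2)\). The \(p\) rounds cost \(p-1+c\).

Take any \(n\) rounds of total cost \(K\) and append a difference round. Multiplying the norms gives
\[
\log(b/\Delta_{n+1})\le \mathrm{const}\cdot e^{\Lambda(K+c)},
\]
which is the lower bound for \(K(\varepsilon)\).

For the schedule of period \(p\), start the supersolution at a difference round so late that both entries of the vector are positive. It then grows, up to a constant factor, at least like the powers of the Perron eigenvalue. Together with the preceding estimate, this shows that the schedule reaches accuracy \(\varepsilon\) at cost
\[
\frac{p-1+c}{\operatorname{arsinh}(p/2)}\log\log(1/\varepsilon)+O(1).
\]
This proves the first assertion, and shows that (1) has cost \(K(\varepsilon)+O(1)\) exactly when \(p=2\) attains the maximum. Since \(\operatorname{arsinh}(p/2)\) is concave for \(p\ge0\), it suffices to compare \(p=2\) with \(p=1\) and \(p=3\). These two comparisons give the stated interval. ∎
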